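# Trading Failures for Energy: A Short Proof of the Speedup Threshold for Two Task Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that tasks keep arriving at a shared repository and are served by $n$ processors, which an adversary crashes and restarts. For tasks of two costs, Fernández Anta, Georgiou, Kowalski and Zavou determined the speedup that a deterministic online algorithm needs to be competitive in the number and total cost of pending tasks. We give a short proof of their theorem, for the same algorithms and every $n$, with additive terms no larger than theirs. Necessity follows from one potential function. Sufficiency follows from one deadline argument, which also covers arbitrary costs when the speedup is at least the ratio of the largest cost to the smallest. As by-products, we obtain a closed formula for the two-cost threshold, and we show that for each speedup below 4 some finite set of costs admits no competitive deterministic algorithm.

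## 1 Introduction

**Motivation.** A processor that may crash at any moment faces a dilemma. If it starts a long task, it may lose time in which short tasks could have been completed. If it keeps to short tasks, it may waste its only chances to complete long ones. Fernández Anta, Georgiou, Kowalski and Zavou [3] found exactly how much extra speed resolves this dilemma for two task costs, even when many processors choose their tasks without a central scheduler. Their proof consists of a lower bound and separate analyses of two algorithms, and it passes through thirteen lemmas. (Theorem numbers and comparisons refer to the arXiv version of [3].)

**Contributions.** We prove this result, that is, Theorems 2–5 of [3], with two lemmas. Let the smallest cost be $1$, the largest cost $\rho$, and the speedup $s$. Everything depends on whether some integer $g\ge0$ satisfies

$$\frac{g+\rho}{s}\le\min\{g+1,\rho\}.\tag{1}$$

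In words, the online algorithm should be able to perform $g$ short tasks and one long task by the time the offline algorithm performs either $g+1$ short tasks or one long task. Such a $g$ exists exactly when $s$ is at least

$$s^*=1+\min\left\{\frac{\rho-1}{\lfloor\rho\rfloor},\ \frac{\lfloor\rho\rfloor}{\rho}\right\}$$

(see Appendix B). Table 1 lists what we prove.

**Table 1.** Results for deterministic algorithms. The first three rows form the threshold theorem of [3].

| Speedup | Task costs | Task ratio | Cost ratio | Algorithm |
|---|---|---|---|---|
| $s<s^*$ | $1$ and $\rho$ | $\infty$ | $\infty$ | any |
| $s\ge\rho$ | any in $[1,\rho]$ | $1$ | $\rho$ | $(n,\beta)$-LIS, integer $\beta\ge\rho$ |
| $s\ge s^*$ | $1$ and $\rho$ | $1$ | $1$ | $\gamma n$-Burst |
| $s<4$ | a finite set depending on $s$ | $\infty$ | $\infty$ | any |

*Necessary conditions for competitiveness:* In Section 3 we keep the adversary of [3] and exhibit a weighted count of pending tasks that grows in every phase. This replaces four lemmas and a case distinction on which phases occur infinitely often.

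*Sufficient conditions for competitiveness:* The analysis of $\gamma n$-Burst in [3] cuts time whenever the algorithm resets a counter, and then treats several kinds of pieces. In Section 4 we cut only at crashes and restarts, where the offline algorithm must also start afresh. What remains is to check two deadlines, measured from a restart:

- While long tasks are plentiful, the $j$-th long task is done within time $j\rho$.
- While short tasks are plentiful, the $j$-th task is done within time $j$.

These come from the two bounds in (1), and no offline algorithm can beat them. Algorithm $(n,\beta)$-LIS needs no analysis of its own, because it is the case in which every task counts as short.

*Many task costs:* In Section 5 we use the same kind of potential to rule out every speedup below 4 for general finite sets of costs. Hence the separate claim in Theorem 6 of [3], that speedup $7/2$ suffices there, is false. The threshold theorem does not depend on that claim.

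**Related Work.** The model, the two algorithms, the adversary of Section 3 and the rank argument of Lemma 1 are due to [3], which builds on the work of Georgiou and Kowalski [4]. Kowalski, Wong and Zavou [6] studied the same speedup conditions on one machine, for latency and completed load. Zavou and Fernández Anta [7] studied completed load on parallel machines.

The one-processor problem also appears as packet scheduling under adversarial jamming [1,5]. In that setting, Böhm, Jeż, Sgall and Veselý [1] proved that speedup 4 suffices for 1-competitiveness with general sizes, and that speedup $(3+\sqrt5)/2$ is necessary even if all packets arrive together. They also showed that the proof of the $7/2$ claim is incorrect.

Going back to the last moment at which a queue was short is a standard queueing argument. The local analysis in [1] combines it with cutting at faults, as does the treatment of many costs in [3], and our Lemma 2 follows this outline. The inequality behind the constant 4 is the classical lower bound for online bidding (see [2]). We prove everything that we use.

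## 2 Model and Definitions

**Computing Setting.** There are $n$ processors, numbered $1,\dots,n$, and a repository of pending tasks. Each task has an identifier, an arrival time and a cost in $[1,\rho]$. Thus we measure time in units of $c_{\min}$, and $\rho=c_{\max}/c_{\min}$ in the notation of [3]. A task of cost $c$ takes time $c/s$ for the online algorithm, where $s\ge1$, and time $c$ for an offline algorithm.

**Processor cycles.** In each cycle a processor *gets* the set of pending tasks, performs one of them and *reports* it, which removes it from the repository. A get waits if nothing is pending. Otherwise these repository operations are instantaneous. Processors do not see each other's choices, so several may perform the same task.

**Adversary.** An adversarial pattern specifies injections, crashes and restarts, finitely many in each bounded interval. A crash erases the processor's memory and its unfinished work. A restart may follow immediately.

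**Event ordering.** At a given instant, reports come first, then injections, then gets. A task that ends exactly at a crash is reported.

**Efficiency Measures.** For a fixed pattern, $\mathcal T_t(\mathrm{ALG})$ and $\mathcal C_t(\mathrm{ALG})$ denote the number and the total cost of the tasks pending at time $t$. Their infima over offline algorithms are $\mathcal T_t(\mathrm{OPT})$ and $\mathcal C_t(\mathrm{OPT})$. An algorithm is *$x$-pending-task competitive* if $\mathcal T_t(\mathrm{ALG})\le x\,\mathcal T_t(\mathrm{OPT})+\Delta$ for all times and patterns, with $\Delta$ independent of both. *Pending-cost* competitiveness is defined likewise.

## 3 Conditions on Non-Competitiveness

Following [3], let $\gamma$ be the least nonnegative integer with $(\gamma+\rho)/s\le\gamma+1$, and let $\gamma=\infty$ if there is none. The threshold is expressed there by the conditions

$$\textbf{(a)}\quad s<\rho,\qquad\qquad\textbf{(b)}\quad s<\frac{\gamma+\rho}{\rho}.$$

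They are related to (1) as follows.

**Property 1.** *If (a) and (b) hold, no integer $g\ge0$ satisfies (1).* Indeed, $g<\gamma$ violates the bound $g+1$ by the definition of $\gamma$, and $g\ge\gamma$ violates the bound $\rho$ by (b).

**Property 2.** *If (a) or (b) fails, then $g=\gamma$ satisfies (1).* This is immediate when (b) fails. When (a) fails, $\gamma=0$, so (b) fails too.

**Theorem 1.** *If (a) and (b) hold, then no deterministic algorithm with speedup $s$ is competitive in either measure, even with one processor and only the costs $1$ and $\rho$.*

**Proof.** Call tasks of cost $1$ short and tasks of cost $\rho$ long. Fix an online algorithm ALG, and keep all processors but one crashed. We construct a pattern and an offline algorithm OFF in phases. Each phase begins with a restart and with $\lfloor\rho\rfloor$ short tasks and one long task pending for OFF. For the first phase, these are injected at time $0$.

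At the start of a phase, consider what ALG would do without further crashes or injections. Let $g$ be the number of short tasks it would remove before reporting a long one, or in total if it would never report one. This number is finite, since finitely many tasks are pending.

End the phase by a crash after time $\min\{g+1,\rho\}$. By Property 1, this is less than $(g+\rho)/s$. So ALG removes no long task, and it removes at most $\min\{g,s\rho\}$ short tasks.

- If $g+1\le\rho$, then OFF performs $g+1$ short tasks, and $g+1$ short tasks are injected at the end of the phase.
- Otherwise OFF performs its long task, and one long task is injected at the end of the phase.

In both cases OFF's stock is restored, and the potential

$$\Phi=\#\{\text{short tasks pending for ALG}\}+(s\rho+1)\cdot\#\{\text{long tasks pending for ALG}\}$$

grows by at least $1$. Each phase lasts at least one time unit, so the phases define a valid pattern. Under it, ALG has unboundedly many pending tasks, while OFF never has more than $\rho+1$. As costs lie in $[1,\rho]$, this proves the theorem for both measures. ∎

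## 4 Algorithms $(n,\beta)$-LIS and $\gamma n$-Burst

In this section (a) or (b) fails. We describe the two algorithms of [3] together. Pending tasks form a list $S$ of *short* tasks and a list $L$ of *long* tasks. Each list is sorted by arrival time, with ties broken in a fixed order.

- In **$\gamma n$-Burst** there are two costs. Tasks of cost $1$ are short, tasks of cost $\rho>1$ are long, and $\beta=1$.
- In **$(n,\beta)$-LIS** we have $s\ge\rho$ and $\beta\ge\rho$. All tasks are short, whatever their cost, and $L$ is empty.

The parameter $\beta$ determines ranks, so we take it to be an integer, as in Definition 2 of [3]. A list is *full* if it has at least $\beta n^2$ tasks. Processor $p$ *draws* from a full list by choosing the task of rank $p\beta n$.

> **Algorithm (for processor $p$)**
>
> **Repeat**
> 1. **Get** the pending tasks and form $S$ and $L$.
> 2. **Choose** a task:
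>    - If neither list is full, take any pending task.
>    - If exactly one list is full, draw from it.
>    - If both are full, draw from $L$ if $p$ has just performed $\gamma$ short tasks in a row since its last restart, and from $S$ otherwise.
> 3. **Perform** the task and **report** it.

The algorithms of [3] make particular choices when neither list is full, and our proof allows any choice. In both algorithms, the costs on one list differ by a factor of at most $\beta$, and a short task takes time at most $1$. By Property 2, $\gamma$ short tasks and one long task together take time at most $\min\{\gamma+1,\rho\}$.

**Theorem 2.** *The following hold for every $n$, every adversarial pattern and every time $t$.*

*(i) If $s\ge\rho$, costs lie in $[1,\rho]$ and $\beta\ge\rho$ is an integer, then $(n,\beta)$-LIS satisfies*

$$\begin{aligned}
\mathcal T_t(\mathrm{LIS})&\le\mathcal T_t(\mathrm{OPT})+\beta n^2+2n,\\
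\mathcal C_t(\mathrm{LIS})&\le\rho\,\bigl(\mathcal C_t(\mathrm{OPT})+\beta n^2+2n\bigr).
\end{aligned}$$

*(ii) If (a) or (b) fails and the only costs are $1$ and $\rho>1$, then $\gamma n$-Burst satisfies*

$$\begin{aligned}
\mathcal T_t(\mathrm{Burst})&\le\mathcal T_t(\mathrm{OPT})+2n^2+(3+\lceil\rho/s\rceil)\,n,\\
\mathcal C_t(\mathrm{Burst})&\le\mathcal C_t(\mathrm{OPT})+\rho\,(n^2+2n)+n^2+(1+\lceil\rho/s\rceil)\,n.
\end{aligned}$$

Let ALG be either algorithm, and fix a pattern and any offline algorithm OFF. Define the *lag* $d_t=\mathcal T_t(\mathrm{ALG})-\mathcal T_t(\mathrm{OFF})$. Write $d_t=d^S_t+d^L_t$, where the two terms count only short and only long tasks. Injections change none of these quantities.

The first lemma says that drawing never duplicates work.

**Lemma 1.** *Two different cycles of ALG that both draw a task and report it draw different tasks.*

**Proof.** Suppose that processor $p$ draws a task $\tau$ of cost $c$ at time $x$, and processor $q$ draws it at time $y\ge x$. Since $p$ reports $\tau$ at time $x+c/s$, we have $y-x<c/s$, and so $q\ne p$. The rank of $\tau$ has therefore changed by at least $\beta n$. New tasks join the list behind $\tau$, so at least $\beta n$ tasks of its list were reported in $(x,y]$.

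Each task of this list takes time at least $c/(\beta s)$. Hence each processor reports at most $\beta$ of them in $(x,y]$, and $p$ reports none. The total is at most $\beta(n-1)$, a contradiction. ∎

The second lemma says that ALG keeps up with OFF while a list is full.

**Lemma 2.** *Let $u\le t$.*

*(L) If $L$ is full throughout $[u,t)$, then $d^L_t\le d^L_u+2n$.*

*(S) If $S$ is full throughout $[u,t)$, then $d_t\le d_u+(1+\lceil\rho/s\rceil)\,n$.*

**Proof.** In case (L), count only long tasks and put $c=\rho$ and $e=1$. In case (S), count all tasks and put $c=1$ and $e=\lceil\rho/s\rceil$. Every counted task costs at least $c$. We must show that the lag in counted tasks grows by at most $(1+e)n$.

For each processor, cut $[u,t]$ at its crashes and restarts. Call a piece $[a,b]$, with $a<b$, in which the processor is alive a *life*, and call it *initial* if $a=u$. There are at most $n$ initial lives, and every other life begins with a restart.

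Fix a life and let $N=\lfloor(b-a)/c\rfloor$. On this processor, OFF reports at most $N$ counted tasks in $(a,b]$, or $N+1$ if the life is initial.

*Claim. Within the life, ALG starts and reports at least $N$ counted tasks on this processor, or $N-e$ if the life is initial.*

The claim implies the lemma. Since a list is full, every task that ALG starts in $[u,t)$ is drawn. By Lemma 1, the tasks supplied by the claim are therefore distinct over all lives of all processors. Each was pending when drawn, so it leaves the repository during $(u,t]$. Thus each initial life adds at most $1+e$ to the lag, and no other life increases it.

To prove the claim, note that the processor never waits during the life.

*Case (L).* As $L$ is full, the processor starts at most $\gamma$ short tasks in a row. So, from the start of any cycle, it reports a long task within time $(\gamma+\rho)/s\le\rho$, unless the life ends first. Its first new cycle starts at $a$, or by $a+\rho$ in an initial life. This gives $N$ long tasks, or $N-1$ in an initial life.

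*Case (S).* Consider the first $j$ tasks on which the processor works during the life, including one begun before $u$ if there is one. As $S$ is full, a long task begun in $[u,t)$ directly follows $\gamma$ short tasks, with no crash in between. Bundle each long task with these predecessors. Only the first long task of an initial life can lack a complete bundle among the $j$ tasks, and it takes time at most $e$.

The bundles are disjoint, and each has $\gamma+1$ tasks and takes time at most $\gamma+1$. Each unbundled short task takes time at most $1$. So the $j$-th task is due to finish by $a+j$, or by $a+j-1+e$ in an initial life. Hence the processor reports at least $N$ tasks in a non-initial life. In an initial life it reports at least $N-e+1$, of which at most one was begun before $u$. ∎

**Proof of Theorem 2.** Fix $t$ and a list $X\in\{S,L\}$. Let $u\in[0,t]$ be the least time such that $X$ is full throughout $[u,t)$, possibly $u=t$. Either $u=0$ or $X$ is not full just before $u$. Tasks injected at $u$ do not affect the lag, so

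$$d^X_u\le\beta n^2.\tag{2}$$

(i) Here $d=d^S$ and $\lceil\rho/s\rceil=1$. Inequality (2) and Lemma 2(S) give $d_t\le\beta n^2+2n$. The cost bound follows from $\mathcal C_t(\mathrm{ALG})\le\rho\,\mathcal T_t(\mathrm{ALG})$ and $\mathcal T_t(\mathrm{OFF})\le\mathcal C_t(\mathrm{OFF})$.

(ii) With $X=L$, inequality (2) and Lemma 2(L) give $d^L_t\le n^2+2n$ at every time $t$. With $X=S$, we then obtain

$$d_t\le d^S_u+d^L_u+(1+\lceil\rho/s\rceil)\,n\le 2n^2+(3+\lceil\rho/s\rceil)\,n.$$

The cost bound follows by substituting these two estimates into

$$\mathcal C_t(\mathrm{ALG})-\mathcal C_t(\mathrm{OFF})=d_t+(\rho-1)\,d^L_t.$$

Since OFF was arbitrary, all the bounds hold against OPT. ∎

Theorems 1 and 2 complete the proof of the threshold theorem.

## 5 Many Task Costs

With more than two costs, the adversary of Section 3 has more crash times to choose from. Giving each cost its own weight in the potential yields the following result, proved in Appendix A.

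**Theorem 3.** *For every $s$ with $1\le s<4$ there is a finite set of costs for which no deterministic algorithm with speedup $s$ is competitive in either measure, even with one processor.*

In particular, no deterministic algorithm achieves the guarantee claimed in [3] for Algorithm LAF at speedup $7/2$. The constant 4 matches the single-channel upper bound of [1]. Unlike the lower bound of [1], ours uses arrivals over time.

## 6 Conclusions

For two task costs, a competitive deterministic algorithm exists exactly when inequality (1) has a nonnegative integer solution. If it has none, its right-hand side tells the adversary when to crash. If it has one, its two bounds give the deadlines that keep each processor level with its offline counterpart between crashes. We have not tried to optimize the additive terms, and it would be interesting to know whether they must be quadratic in $n$.

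## APPENDIX

## A Omitted Proof from Section 5

**Proof of Theorem 3.** Choose $q>1$ with $\sigma=sq<4$, then an integer $J\ge1$ with $4(\sigma/4)^J\le1$, and then an integer $k$ with $q^k>4^J$. The costs are $1,q,\dots,q^k$. Fix a deterministic algorithm ALG on one processor.

*Claim. After any restart there is a cost $c$ such that ALG, without further crashes or injections, reports no task of cost at least $c$ within time $c$.*

Suppose not. Let $y_1<\dots<y_m=q^k$ be the successive record costs among the tasks reported after the restart, and let $Y_j=y_1+\dots+y_j$. The first report comes within time $1$, so $Y_1\le s<4$. For $j<m$, the record $y_{j+1}$ is the first reported task of cost at least $qy_j$. It is therefore reported within time $qy_j$, which gives

$$Y_{j+1}\le\sigma y_j.$$

In particular $q^k\le Y_m\le4^m$, so $m>J$.

The ratios $r_j=Y_{j+1}/Y_j$ satisfy $r_1\le\sigma$ and, for $2\le j<m$,

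$$r_j\le\sigma\left(1-\frac1{r_{j-1}}\right)\le\frac{\sigma}{4}\,r_{j-1},$$

because $1-1/r\le r/4$ for all $r>0$. Hence $r_J\le4(\sigma/4)^J\le1$, contradicting $Y_{J+1}>Y_J$. This proves the claim.

Now inject one task of each cost at time $0$, and proceed in phases. In each phase, restart the processor, take $c=q^i$ from the claim, and crash the processor after time $c$. OFF performs its task of cost $c$, and a new one is injected at the end of the phase. So OFF never has more than $k+1$ pending tasks.

Let $W=sq^k+1$, and give a task of cost $q^j$ the weight $W^j$. In the phase, ALG receives weight $W^i$. It removes at most $W-1$ tasks, all of cost less than $q^i$, and hence none if $i=0$. Its pending weight therefore grows by at least $1$ in every phase, so the number and the cost of its pending tasks are unbounded. ∎

## B The Value of the Threshold

**Theorem 4.** *Let $m=\lfloor\rho\rfloor$. Conditions (a) and (b) both hold if and only if*

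$$s<s^*=1+\min\left\{\frac{\rho-1}{m},\ \frac{m}{\rho}\right\}.$$

**Proof.** By Properties 1 and 2, one of the conditions fails exactly when $s\ge(g+\rho)/\min\{g+1,\rho\}$ for some integer $g\ge0$. For $g<m$, this quotient is $1+(\rho-1)/(g+1)$, which is least at $g=m-1$. For $g\ge m$, it is $1+g/\rho$, which is least at $g=m$. ∎

Both terms in the minimum are at least $1-1/\rho$, and their product is $1-1/\rho$. This recovers the estimates in Appendix F of [3]:

$$2-\frac1\rho\ \le\ s^*\ \le\ \min\left\{\rho,\ 1+\sqrt{1-\frac1\rho}\right\}.$$
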